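# Sketch Size, Sample Size and Separation: the Sharp Trade-off for Fourier Sketches of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compress $n$ samples from a uniform mixture of $s$ identity-covariance Gaussians in $\mathbb R^d$ into $m$ empirical Fourier moments, at frequencies chosen independently of the data. We show that the smallest separation at which the means can be localized is, up to absolute constants,
$$\kappa\sqrt{\frac{d}{\log m\,\log n}},\qquad\text{where}\quad \kappa=\frac{\log s}{\log(\log n/\log s)}.$$
This holds when the means lie in a ball of radius $R\ge sd$, $m$ lies between a fixed power of $R$ and $\min(n^{1/10},e^d)$, and $\log n\le s/100$. The lower bound covers every choice of frequencies and every decoder. It assumes that the sketch carries Gaussian noise of size $n^{-3/5}$, below the sampling scale $n^{-1/2}$. The bound is attained by i.i.d. Gaussian frequencies, and by the Beurling Lasso with structured frequencies. When also $\log n\le 10d$, a non-Fourier sketch of size $O(sd\log n)$ reaches separation $O(\kappa\sqrt d/\log n)$.

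## 1. Introduction

### 1.1 The recovery problem

Let $\mu_0=\sum_{j=1}^s a_j\delta_{x_j}$ be a probability measure on $\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$, and let $t_1,\dots,t_n$ be i.i.d. with law $\mu_0*\mathcal N(0,\mathrm{Id})$. A *sketch* is a possibly random map $\theta=(\theta_1,\dots,\theta_m):\mathbb R^d\to\mathbb C^m$ with $|\theta_k|\le1$, chosen independently of $\mu_0$ and of the data. We keep only $\theta$ and
$$y=\frac1n\sum_{j=1}^n\theta(t_j)+n^{-3/5}\zeta,\tag{1}$$
where $\zeta$ is an independent standard Gaussian vector of $\mathbb C^m=\mathbb R^{2m}$. The last term models finite precision, and only our lower bound needs it.

A *Fourier sketch* has $\theta_k(t)=e^{i\langle\omega_k,t\rangle}$. Then $y_k$ estimates $e^{-\|\omega_k\|^2/2}\hat\mu_0(\omega_k)$, where $\hat\mu(\omega)=\int e^{i\langle\omega,x\rangle}d\mu(x)$. Finding the $x_j$ from $y$ is therefore an off-the-grid compressed sensing problem.

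Poon, Keriven and Peyré (2018) solve it with the Beurling Lasso (BLASSO) and frequencies drawn from $\mathcal N(0,\sigma_*^2\mathrm{Id})$. They need the means to be separated by $\Delta\sim(1+\sigma_*^{-1})\sqrt{\log(sd)}$, and their bounds on both $m$ and $n$ contain the factor $(1+2\sigma_*^2)^{d/2}$. For $\sigma_*\le1$ this factor is $\exp\Theta(d\log(sd)/\Delta^2)$. They point out the resulting trade-off: the cost is polynomial at separation $\sqrt{d\log(sd)}$ and exponential in $d$ at separation $\sqrt{\log(sd)}$. We determine how much of this cost is necessary.

### 1.2 Previous works

Gribonval et al. (2020) obtain the same two extremes for a non-convex decoder. Poon, Keriven and Peyré (2019) add support stability at the polynomial end. These are sufficient conditions, and they do not say whether other frequencies or decoders could do better.

With access to all the data, polynomially many samples suffice at separation $C\sqrt{\log s}$ (Regev and Vijayaraghavan, 2017). Qiao et al. (2022) find the corresponding threshold in low dimension. Our lower bound uses their construction of moment-matching mixtures, hidden in a random subspace as in Diakonikolas, Kane and Stewart (2017).

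Our upper bound needs the smallest eigenvalue of a Gaussian kernel matrix. The classical estimates of Narcowich and Ward (1992) deteriorate with $d$. The dimension-free estimate of Gassiat and Naulet (2026) loses a factor $e^{O(s)}$, which is too large here. We prove the estimate that we need in Appendix C.

### 1.3 Contributions

Under the conditions (H) below, Theorem 1 shows that a Fourier sketch can localize the means if and only if
$$\log m\cdot\log n\gtrsim \kappa^2d/\Delta^2,$$
with different absolute constants in the two directions. The earlier guarantees require $\log m$ and $\log n$ *each* to exceed $d/\Delta^2$. In fact only their product is constrained, so sketch size and sample size can be exchanged.

Theorem 2 gives a dual certificate at this optimal separation, and hence a stability bound for the BLASSO. Theorem 3 shows that the product law can be beaten by leaving the class of Fourier sketches.

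## 2. Main results

### 2.1 The trade-off

Write $L=\log n$, $M=\log m$ and $\kappa=\log s/\log(L/\log s)$. We assume
$$R\ge sd,\qquad C_0\log R\le M\le\min(L/10,\,d),\qquad L\le s/100,\tag{H}$$
where $C_0$ is a sufficiently large absolute constant. Then $1\le\kappa\le\log s$. Moreover $n$ is large, and $R,s,d,L$ are bounded by arbitrarily small fixed powers of $n$. We use these facts freely.

Let $\mathfrak S(\Delta)$ be the set of uniform measures on $s$ points of $\mathcal X$ with pairwise distances at least $\Delta$. A sketch *localizes at separation $\Delta$* if there is a decoder of $(\theta,y)$ with the following property. For each $\mu_0\in\mathfrak S(\Delta)$, with probability at least $2/3$, it returns a set at Hausdorff distance less than $\Delta/2$ from $\operatorname{supp}\mu_0$.

**Theorem 1.** *Assume (H), and let $\Delta_*=\kappa\sqrt{d/(LM)}$.*

1. *If $\Delta\le\Delta_*/5000$, no Fourier sketch of size $m$ localizes at separation $\Delta$.*
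2. *If $\Delta\ge10^8\Delta_*$, the Fourier sketch with $m$ i.i.d. frequencies from $\mathcal N(0,\frac{L}{100d}\mathrm{Id})$ localizes at separation $\Delta$.*

### 2.2 A dual certificate

The decoder in part 2 is an exhaustive search. For a convex decoder, we use differences of random frequencies.

Let $m_0=\lceil e^{M/100}\rceil$, and draw $\omega_1,\dots,\omega_{m_0}$ as in part 2. Define the unit vectors
$$\varphi_1(x)=\frac{(e^{i\langle\omega_k,x\rangle})_{k\le m_0}}{\sqrt{m_0}},\qquad \varphi_2(x)=\frac{(1,e^{ix^{(1)}/R},\dots,e^{ix^{(d)}/R})}{\sqrt{d+1}},\qquad\varphi=\varphi_1\otimes\varphi_2,$$
and let $\Phi\mu=\int\varphi\varphi^*d\mu$. This matrix has $(m_0(d+1))^2\le m$ entries, each of the form $\hat\mu(\omega)/(m_0(d+1))$.

Take the Fourier sketch (1) at these frequencies $\omega$. Multiplying its entries by $e^{\|\omega\|^2/2}/(m_0(d+1))$ gives an estimate $\tilde y$ of $\Phi\mu_0$. The BLASSO is
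$$\min_{\mu\in\mathcal M(\mathcal X)}\ \tfrac12\|\Phi\mu-\tilde y\|_F^2+\lambda|\mu|(\mathcal X),\tag{2}$$
where $\mathcal M(\mathcal X)$ denotes the finite signed measures on $\mathcal X$.

**Theorem 2.** *Assume (H) and $\Delta\ge10^8\Delta_*$. With probability at least $0.9$ over the frequencies, the following holds for every probability measure $\mu_0=\sum_ja_j\delta_{x_j}$ on a $\Delta$-separated set $X\subset\mathcal X$ of $s$ points.*

1. *There is $\eta=\Phi^*P$ with $\|P\|_F=\sqrt s$, such that $\eta=1$ on $X$ and*
$$0\le\eta(x)\le1-n^{-1/40}\operatorname{dist}(x,X)^2\qquad(x\in\mathcal X).$$
2. *Suppose that $\|\tilde y-\Phi\mu_0\|_F\le\varepsilon$ with $0<\varepsilon\le s^{-1/2}$, and let $\lambda=\varepsilon/\sqrt s$. Let $(\mathcal X_j)$ be a Voronoi partition of $\mathcal X$ around $X$. Then every solution $\mu$ of (2) satisfies*
$$\int\operatorname{dist}(x,X)^2\,d|\mu|\le n^{1/30}\varepsilon,\qquad\max_j|\mu(\mathcal X_j)-a_j|\le n^{1/25}\sqrt\varepsilon.$$
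3. *With probability at least $0.99$ over the data and $\zeta$, one may take $\varepsilon=n^{-1/5}$.*

### 2.3 Other sketching functions

**Theorem 3.** *Assume $R\ge sd$ and $10C_0\log R\le L\le\min(10d,s/100)$. There is a sketch of size $\lceil20sdL\rceil$ that localizes at every separation $\Delta\ge4\cdot10^8\kappa\sqrt d/L$.*

### 2.4 Example

Take $s=d^2$, $R=d^3$ and $\Delta=\sqrt{\log(sd)}$, with $d\to\infty$. Within (H), Theorem 1 shows that $LM\gtrsim d/\log d$ is necessary. This condition forces $L\gtrsim\sqrt{d/\log d}$, hence $\kappa\le6$. With a larger constant it is therefore also sufficient.

| Sketch | $\log m$ | $\log n$ |
|---|---|---|
| Poon, Keriven and Peyré (2018) | $O(d)$ | $O(d)$ |
| Best Fourier sketch of polynomial size, within (H) | $\Theta(\log d)$ | $\Theta(d/\log^2d)$ |
| Fourier sketch with the fewest samples, within (H) | $\Theta(\sqrt{d/\log d})$ | $\Theta(\sqrt{d/\log d})$ |
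| Theorem 3 | $O(\log d)$ | $O(\sqrt{d/\log d})$ |

Thus $e^{O(d)}$ can be improved to $\exp\Theta(\sqrt{d/\log d})$, and no further within (H). A Fourier sketch cannot combine this sample size with polynomial size. The sketch of Theorem 3 does.

### 2.5 Sketch of proof

Frequencies longer than about $\sqrt L$ are erased by the Gaussian factor. Among $m$ shorter ones, none projects on a random $\kappa$-dimensional subspace with length much above $\sqrt{LM/d}$. Inside such a subspace, two different mixtures can have almost the same Fourier transform up to frequency of order $\kappa/\Delta$. Comparing these two lengths gives the lower bound.

For the upper bound, the limit kernel may be almost constant at distance $\Delta$, so it need not be admissible in the sense of Poon, Keriven and Peyré. Moreover, $m$ may be much smaller than the condition number of the kernel matrix, so concentration of the empirical kernel is not enough. We use a small-ball estimate instead. At a random frequency, the Fourier transform of a separated measure exceeds $e^{-cL}$ with probability at least $e^{-c'M}$. Consequently some sampled frequency detects every such measure.

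## 3. Summary

Under (H), the separation needed by Fourier sketches is determined up to absolute constants, jointly in $s,d,m$ and $n$. We have not optimized the constants, and we make no claim about running time. Our certificate is for positive measures, and its curvature is a small negative power of $n$. We do not know whether the BLASSO attains the same trade-off with i.i.d. frequencies, or whether the noise in (1) can be removed from the lower bound.

## Appendix A. The lower bound

**Lemma 4.** *Assume (H), and let $k=\max(1,\lfloor\kappa/2\rfloor)$. There are uniform measures $\mu_\pm$ on $\Delta$-separated sets of $s$ points in the ball of radius $3s\Delta$ of $\mathbb R^k$, whose supports are at Hausdorff distance at least $\Delta$, such that*
$$|\hat\mu_+(\xi)-\hat\mu_-(\xi)|\le2n^{-2}\qquad\text{for }\|\xi\|\le\kappa/(600\Delta).$$

*Proof.* We have $k\ge\kappa/4$, and we claim that $ks^{1/k}\ge100L$. If $\kappa<2$, this is the assumption $s\ge100L$. Otherwise put $x=L/\log s$. Then $s^{1/k}\ge x^2$, so $ks^{1/k}\ge Lx/(4\log x)\ge100L$.

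Let $t=\lfloor ks^{1/k}/(2e)\rfloor$, so that $t\ge ks^{1/k}/6\ge16L\ge k$. The number of monomials of degree less than $t$ on $\mathbb R^k$ is at most $(2et/k)^k\le s$.

By volume comparison, the ball of radius $2\Delta s^{1/k}$ contains $2\Delta$-separated points $z_1,\dots,z_s$. For $b$ on the boundary of $[-1,1]^s$, let $\mu_\pm$ be uniform on the points $z_j\pm b_j\Delta e_1/2$. Each support is $\Delta$-separated and lies in the ball of radius $r=3\Delta s^{1/k}$. An index with $|b_j|=1$ shows that the Hausdorff distance is at least $\Delta$.

The moments of $\mu_+-\mu_-$ of degrees $1,\dots,t-1$ form an odd continuous function of $b$ with at most $s-1$ coordinates. By the Borsuk–Ulam theorem they vanish for some $b$. Taylor's formula then gives
$$|\hat\mu_+(\xi)-\hat\mu_-(\xi)|\le2(er\|\xi\|/t)^t\le2e^{-t}\qquad\text{for }\|\xi\|\le t/(e^2r).$$
Finally, $t/(e^2r)\ge k/(18e^2\Delta)\ge\kappa/(600\Delta)$. ∎

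**Proof of Theorem 1, part 1.** We have $k\le M\le d$ and $3s\Delta\le R$. Embed $\mu_\pm$ by a uniformly random linear isometry $U:\mathbb R^k\to\mathbb R^d$. The images belong to $\mathfrak S(\Delta)$. Let $Q_\pm$ be the associated Gaussian mixtures.

*Step 1: matching two moments of the sketch.* Fix a unit vector $v$. Multiplying $\|U^\top v\|^2$ by an independent $\chi_d^2$ variable gives a $\chi_k^2$ variable. By Jensen's inequality, $\mathbb E\exp(d\|U^\top v\|^2/4)\le2^{k/2}$. Hence
$$\mathbb P\big(\|U^\top v\|^2>16M/d\big)\le e^{-3M}.$$

Let $\Omega$ consist of the at most $3m^2$ vectors $\omega_a$ and $\omega_a\pm\omega_b$. With probability at least $1-3/m\ge0.9$, all $\omega\in\Omega$ satisfy $\|U^\top\omega\|^2\le16M\|\omega\|^2/d$. By Fubini's theorem we may fix $U$ so that this event has probability at least $0.9$ over the sketch.

On this event, the characteristic functions of $Q_\pm$ differ by at most $2n^{-2}$ on $\Omega$. For $\|\omega\|^2\ge4L$ this follows from the Gaussian factor. For the other frequencies, $\|U^\top\omega\|\le8\sqrt{LM/d}\le\kappa/(600\Delta)$, and Lemma 4 applies. Therefore all first and second moments of the real coordinates of $\theta(t)$ under $Q_+$ and $Q_-$ differ by at most $2n^{-2}$.

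*Step 2: Lindeberg replacement.* Fix a sketch in this event. Let $\phi$ be the density of $n^{2/5}\zeta$ on $\mathbb R^{2m}$. Its first and second partial derivatives have $L^1$ norm at most 1, and
$$\big\|\phi(\cdot-v)-\phi+\partial_v\phi-\tfrac12\partial_v^2\phi\big\|_{L^1}\le\|v\|^3n^{-6/5}.$$
Since $\|\theta(t)\|=\sqrt m$, the two densities of $\theta(t)+n^{2/5}\zeta$ are at $L^1$ distance at most $2m^{3/2}n^{-6/5}+8m^2n^{-2}$.

Now replace the $n$ samples one at a time. Adding the other, independent summands cannot increase this distance. As $m\le n^{1/10}$, the two laws of $ny$ are at $L^1$ distance at most $2n^{-1/20}+8n^{-4/5}\le0.1$.

The two laws of $(\theta,y)$ are thus at total variation distance at most $0.15$. No output is correct for both measures, so the two success probabilities sum to at most $1.15<4/3$. ∎

## Appendix B. A small-ball estimate for exponential sums

From now on, $g$ is a standard Gaussian vector of $\mathbb R^d$. In this appendix, $F(\omega)=\sum_jc_je^{i\langle\omega,x_j\rangle}$ has at most $N$ terms, with $x_j\in\mathbb R^d$ and $c_j\in\mathbb C$.

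**Lemma 5.** *For $0<p\le2$, $\tau\ge0$ and $\xi\in\mathbb R^d$, we have $|F(\xi)|^p\le N\,\mathbb E|F(\xi+\tau g)|^p$.*

For $p=2$ this is essentially an inequality of Vybíral (2020). We need small $p$, and use the change of density of Lewis (1978), extended to $p<1$ by Schechtman and Zvavitch (2001).

*Proof.* We may assume that $\tau>0$ and that there are exactly $N$ distinct $x_j$. Let $v(\omega)=(e^{i\langle\omega,x_j\rangle})_j$, and let $G,G'$ be independent with law $\mathcal N(0,\frac{\tau^2}2\mathrm{Id})$.

Maximize $|\det B|$ over complex matrices with $\mathbb E\|Bv(G)\|^p\le1$. This set is compact because the exponentials are linearly independent. At a maximizer, $z=Bv$ is bounded above and away from zero in norm, and $\mathbb E\|z(G)\|^p=1$.

The maximizer also maximizes the scale-invariant function $\log|\det B|-\frac Np\log\mathbb E\|Bv(G)\|^p$. Differentiating along $(\mathrm{Id}+\epsilon cc^*)B$ gives, for every $c\in\mathbb C^N$,
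$$\|c\|^2=N\,\mathbb E\big[\|z(G)\|^{p-2}|c^*z(G)|^2\big]\le N\|c\|^{2-p}\,\mathbb E|c^*z(G)|^p.$$
Consequently every $f=c^*z$ in the span of the exponentials satisfies
$$|f(\omega)|^p\le N\|z(\omega)\|^p\,\mathbb E|f(G)|^p.$$
This span is translation invariant. Taking $f=F(\xi-\omega+\cdot)$ gives
$$|F(\xi)|^p\|z(\omega)\|^{-p}\le N\,\mathbb E|F(\xi-\omega+G)|^p.$$
Average over $\omega=G'$, and use $\mathbb E\|z(G')\|^{-p}\ge1$. ∎

**Lemma 6.** *Let $0<p\le1$ and $\rho^2=p/(2-p)$. Then*
$$\mathbb E|F(\tau g)|^{2p}\ge N^{-2}\big(\mathbb E|F(\rho\tau g)|^2\big)^p.$$

*Proof.* Write $U_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,g)$. The hypercontractive inequality of Nelson (1973) states that $\|U_\rho f\|_q\le\|f\|_2$ for $q=1+\rho^{-2}$, with norms taken under the standard Gaussian measure. Here $q=2/p$. Apply it to $f=|F(\tau\,\cdot)|^p$, for which Lemma 5 gives $f(\rho x)\le NU_\rho f(x)$, and square the result. ∎

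## Appendix C. Conditioning of the limit kernel

**Proposition 7.** *Let $N\ge3$, $10^7\log N\le T\le N$ and $\kappa_0=\log N/\log(T/\log N)$. Consider at most $N$ points of $\mathbb R^d$ with $\sigma\|x_i-x_j\|\ge10^4\kappa_0/\sqrt T$ for $i\ne j$. Then, for every complex vector $a$,*
$$\mathbb E\Big|\sum_ja_je^{i\sigma\langle g,x_j\rangle}\Big|^2\ge e^{-T}\|a\|_2^2.$$

We first prove a statement about finite metric spaces. If a signed measure nearly annihilates all polynomials in the squared distances, we build spaces of functions whose dimension grows geometrically from one scale to the next. The growth comes from the bound on rank by trace and Frobenius norm, as used by Alon (2003).

**Lemma 8.** *Let $N\ge3$ and $w\ge8$, and let $J$ be an integer with $wJ>2\log N$. Put $D_0=\lceil\max(w,\log N)\rceil$, and let $u\ge100^JD_0$. Let $(Y,\varrho)$ be a metric space with at most $N$ points, diameter at most 2, and separation at least $\gamma=w/u$. If $a:Y\to\mathbb R$ has $\max|a|=1$, there are $y_1,\dots,y_k\in Y$, with repetitions allowed and $0\le k\le68u$, such that*
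$$\Big|\sum_{x\in Y}a(x)\prod_{l=1}^k\varrho(x,y_l)^2\Big|>e^{-113u}.$$

*Proof.* We use real polynomials $f=\sum_\alpha f_\alpha Z^\alpha$ in indeterminates $(Z_y)_{y\in Y}$, evaluated at $x\in Y$ by $Z_y=\varrho(x,y)^2$. The norms $|f|_r=\sum_\alpha|f_\alpha|r^{2|\alpha|}$ are submultiplicative. By their recurrence, the Chebyshev polynomials satisfy $|\mathsf T_k(f)|_r\le5^k$ whenever $|f|_r\le2$.

Suppose that the conclusion fails. Then
$$\Big|\sum_xa(x)f(x)\Big|\le e^{-113u}|f|_1\qquad\text{whenever }\deg f\le68u.\tag{3}$$
Fix $o$ with $|a(o)|=1$. For $0\le j\le J$, set
$$D_j=100^jD_0,\quad r_j=D_j/u,\quad B_j=\{x:\varrho(x,o)\le r_j\},\quad\|f\|_{(j)}^2=\sum_{x\in B_j}|a(x)|f(x)^2.$$
Note that $\gamma\le r_j\le1$.

We construct spaces $V_j$ of polynomials of degree at most $2D_j$ in $(Z_y)_{y\in B_j}$ such that
$$\dim V_j\ge e^{wj/2},\qquad|f|_{r_j}\le100^{D_j}\|f\|_{(j)}\quad(f\in V_j).\tag{4}$$
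The second property makes evaluation on $Y$ injective on $V_j$. Since $e^{wJ/2}>N$, this will be a contradiction.

Let $V_0$ be the constants. Given $V_{j-1}$, write $h=\dim V_{j-1}$, $D=D_j$ and $r=r_j$.

*Step 1: a window.* Let $K=\lceil16/r\rceil\le17/r$. Define the Fejér polynomial $q$ by
$$q\big(4\sin^2(t/2)\big)=\Big(\frac{\sin(Kt/2)}{K\sin(t/2)}\Big)^2.$$
It is a convex combination of the $\mathsf T_k(1-Z/2)$ with $k<K$. On $[0,4]$ it satisfies
$$\max(0,1-K^2Z/2)\le q(Z)\le\min\big(1,4/(K^2Z)\big).$$
Put $W=q(Z_o)^{4D}$. Then $\deg W\le64u$ and $|W|_1\le5^{64u}$. Also $W\ge0.985^{4D}$ on $B_{j-1}$, and $W(x)\le(r/(8\varrho(x,o)))^{8D}$ for $x\ne o$.

Let $\pi(x)=|a(x)|W(x)$ and $\|f\|_\pi^2=\sum_{x\in B_j}\pi(x)f(x)^2\le\|f\|_{(j)}^2$. For $f\in V_{j-1}$, the degree bound and (4) give
$$|f|_r\le100^{4D/100}|f|_{r_{j-1}}\le100^{D/20}\,0.985^{-2D}\|f\|_\pi\le2^D\|f\|_\pi.\tag{5}$$

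*Step 2: peaked polynomials.* Choose a basis $v_1,\dots,v_h$ of $V_{j-1}$ that is orthonormal for $\|\cdot\|_\pi$. For $x,y\in B_j$, put
$$k_y=\sqrt{\pi(y)}\sum_iv_i(y)v_i,\qquad\Pi(x,y)=\sqrt{\pi(x)}\,k_y(x).$$
The matrix $\Pi$ is an orthogonal projection of rank $h$, and $\|k_y\|_\pi^2=\Pi(y,y)\le1$. Define also
$$b_y=\frac{\mathsf T_D\big(1+(\gamma^2-Z_y)/(2r^2)\big)}{\mathsf T_D\big(1+\gamma^2/(2r^2)\big)}.$$
We have $b_y(y)=1$ and $|b_y|_r\le5^D$. The denominator is at least $\frac12e^{D\gamma/(2r)}=\frac12e^{w/2}$. On $B_j\setminus\{y\}$ the argument in the numerator lies in $[-1,1]$, so $b_y^2\le4e^{-w}$ there.

Let $f_y=k_yb_y$. It has degree at most $2D$, and $|f_y|_r\le10^D$ by (5). The matrix
$$A(x,y)=\sqrt{\pi(x)}f_y(x)=\Pi(x,y)b_y(x)\qquad(x,y\in B_j)$$
has trace $h$. The squares of its off-diagonal entries sum to at most $4e^{-w}h$.

*Step 3: the diagonal is small too.* The polynomial $Wf_y^2$ has degree at most $68u$. Since $r^{-D}=(u/D)^D\le e^{u/e}$,
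$$|Wf_y^2|_1\le5^{64u}\,100^D\,r^{-8D}\le e^{111u}.$$
If $x\notin B_j$, then $\varrho(x,y')\le2\varrho(x,o)$ for all $y'\in B_j$. Hence
$$W(x)f_y(x)^2\le\Big(\frac r{8\varrho(x,o)}\Big)^{8D}100^D\Big(\frac{2\varrho(x,o)}r\Big)^{8D}\le e^{-6D}.$$
Apply (3) to $Wf_y^2$ and isolate the term $x=y$:
$$A(y,y)^2\le\sum_{x\in B_j\setminus\{y\}}A(x,y)^2+Ne^{-6D}+e^{-2u}.$$
Summing over $y$ and using $u\ge D\ge\max(w,\log N)$ gives $\|A\|_F^2\le10e^{-w}h$.

*Step 4: the next space.* Let $h'$ count the singular values of $A$ that are at least $1/(2N)$. All singular values together sum to at least $\operatorname{tr}A=h$, and the smaller ones contribute at most $1/2$. Thus $h/2\le\sqrt{h'}\,\|A\|_F$, and
$$h'\ge e^wh/40\ge e^{w/2}h.$$
Let $V_j$ consist of the polynomials $f=\sum_yc_yf_y$, with $c$ in the span of the corresponding right singular vectors. For such $f$ we have $\|f\|_{(j)}\ge\|Ac\|_2\ge\|c\|_2/(2N)$. Therefore $\dim V_j=h'$, and
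$$|f|_r\le2N^{3/2}10^D\|f\|_{(j)}\le100^D\|f\|_{(j)}.$$
This proves (4). ∎

**Proof of Proposition 7.** The quadratic form has a real symmetric matrix, so we may take $a$ real with $\|a\|_\infty=1$. Put
$$x=T/\log N,\qquad J=\lfloor(\log x)/10\rfloor,\qquad w=41\kappa_0,\qquad u=T/418,\qquad t=68u.$$
Since $T\le N$, we have $\kappa_0\ge1$, so $w\ge8$. Since $J\ge(\log x)/20$, we have $wJ>2\log N$. Finally, $100^JD_0\le6\sqrt x\log N\le u$.

Choose unit vectors $\psi_j$ with $\langle\psi_i,\psi_j\rangle=\exp(-\sigma^2\|x_i-x_j\|^2/(2t))$. For $i\ne j$,
$$\|\psi_i-\psi_j\|^2\ge\min\Big(1,\frac{10^8\kappa_0^2}{2tT}\Big)\ge(w/u)^2.$$
Apply Lemma 8 to these vectors, and expand the resulting product of factors $2-2\langle\psi_{y_l},\psi_j\rangle$. For some integer $0\le k\le t$ we obtain
$$\Big\|\sum_ja_j\psi_j^{\otimes k}\Big\|\ge4^{-t}e^{-113u}\ge e^{-208u}.$$
With $F(\omega)=\sum_ja_je^{i\langle\omega,x_j\rangle}$, the square of the left side is $\mathbb E|F(\sigma\sqrt{k/t}\,g)|^2$. By Lemma 5 with $p=2$, this is at most $N\,\mathbb E|F(\sigma g)|^2$. Since $\|a\|_2^2\le N\le e^u$, the claim follows. ∎

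## Appendix D. The upper bounds

Assume (H) and $\Delta\ge10^8\Delta_*$. Set
$$\tau^2=\frac L{100d},\qquad p=\frac ML,\qquad\sigma^2=\frac{p\,\tau^2}{2-p}\ge\frac M{200d},\qquad T=\frac L{1000},\qquad\delta=n^{-1/3}.$$
For any sketch of size at most $n$, Hoeffding's inequality and a Gaussian tail bound give, with probability at least $0.99$,
$$\max_k\big|y_k-\mathbb E[y_k\mid\theta]\big|\le\delta.\tag{6}$$

### D.1 Uniform detection

Let $\mathcal F$ be the set of complex measures $\nu$ on $\mathcal X$ with at most $2s$ atoms, total variation at most $s$, and $\mathbb E|\hat\nu(\sigma g)|^2\ge e^{-T}$. Call $\mu,\mu'\in\mathfrak S(\Delta)$ a *far pair* if their supports are at Hausdorff distance at least $\Delta/2$.

**Lemma 9.** *The set $\mathcal F$ contains every measure $\sum_{j\le s}c_j\delta_{x_j}$ with $\|c\|_2=1$ and $\Delta/2$-separated points $x_j\in\mathcal X$. It also contains $\mu-\mu'$ for every far pair.*

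*Proof.* Use Proposition 7 with $N=s+1$ and with $T/3$ in place of $T$. Then $\kappa_0\le4\kappa$, and our choice of $\Delta$ gives
$$\frac\sigma{\sqrt2}\cdot\frac\Delta2\ge\frac{4\cdot10^4\kappa}{\sqrt{T/3}}.$$
The proposition therefore applies to $\Delta/2$-separated sets at both scales $\sigma$ and $\sigma/\sqrt2$. The scale $\sigma$ proves the first claim.

For a far pair, we may assume that an atom $z$ of $\mu'$ is at distance at least $\Delta/2$ from $X=\operatorname{supp}\mu$. Let $\psi$ be a feature map with $\langle\psi(x),\psi(x')\rangle=e^{-\sigma^2\|x-x'\|^2/4}$, and let $P$ project onto the span of $\psi(X)$. The scale $\sigma/\sqrt2$ gives $1-\|P\psi(z)\|^2\ge e^{-T/3}$. Writing $\nu=\mu-\mu'$, we obtain
$$\frac{e^{-T/3}}s\le\int\|P\psi\|^2d\nu\le\sqrt s\,\Big\|\int\psi\otimes\psi\,d\nu\Big\|=\sqrt s\,\big(\mathbb E|\hat\nu(\sigma g)|^2\big)^{1/2}.$$
Since $s^3\le e^{T/3}$, this shows that $\nu\in\mathcal F$. ∎

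**Proposition 10.** *Let $\omega_1,\dots,\omega_{m_0}$ be i.i.d. $\mathcal N(0,\tau^2\mathrm{Id})$, with $m_0=\lceil e^{M/100}\rceil$. With probability at least $0.9$,*
$$\max_k\|\omega_k\|\le\sqrt L/5\qquad\text{and}\qquad\max_k|\hat\nu(\omega_k)|\ge\tfrac12e^{-T}\quad\text{for all }\nu\in\mathcal F.\tag{7}$$

*Proof.* The first bound fails with probability at most $m_0e^{-d/2}\le0.05$.

Fix $\nu\in\mathcal F$. Lemma 6 gives
$$\mathbb E|\hat\nu(\tau g)|^{2p}\ge(2s)^{-2}e^{-M/1000}\ge2e^{-M/500}.$$
Since $|\hat\nu|^{2p}\le s$ and $e^{-2pT}=e^{-M/500}$, it follows that
$$\mathbb P\big(|\hat\nu(\tau g)|\ge e^{-T}\big)\ge e^{-M/500}/s\ge e^{-M/400}.$$

Describe measures by $2s$ amplitudes and $2s$ positions. Every subset of $\mathcal F$ has an internal net, of accuracy $1/n$ in each amplitude and position, with at most $(3Rn)^{2s(d+2)}\le e^{12sdL}$ elements. On $\|\omega\|\le\sqrt L$, passing to the net changes $\hat\nu$ by at most $3s\sqrt L/n\le\frac12e^{-T}$.

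The probability that some element of the net of $\mathcal F$ has $\max_k|\hat\nu(\omega_k)|<e^{-T}$ is at most $\exp(12sdL-e^{3M/400})$. This is at most $0.05$, because $sdL\le R^2$ and $M\ge C_0\log R$. ∎

### D.2 Proof of Theorem 1, part 2

The decoder returns the support of any member of $\mathfrak S(\Delta)$ whose expected sketch is within $\delta$ of $y$ in every coordinate. Under (6), $\mu_0$ is such a member. Under (7), the expected sketches of a far pair differ in one of the first $m_0$ coordinates by at least
$$\tfrac12e^{-T-L/50}>2\delta.\tag{8}$$
The decoder therefore succeeds with probability at least $0.89$. ∎

### D.3 Proof of Theorem 2

We work on the event (7) and put $\beta=n^{-1/100}$. By Lemma 9, any $s$ points $z_j\in\mathcal X$ that are $\Delta/2$-separated satisfy
$$\Big\|\sum_jc_j\varphi_1(z_j)\Big\|\ge\frac{e^{-T}}{2\sqrt{m_0}}\|c\|_2\ge\beta\|c\|_2.$$
Thus there are vectors $q_j$ such that
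$$\|q_j\|\le1/\beta,\qquad q_j^*\varphi_1(z_i)=\mathbf 1_{i=j}.\tag{9}$$

*The certificate.* Let $P$ be the orthogonal projection onto the span of $\varphi(X)$, which has dimension $s$ by (9). We take
$$\eta(x)=(\Phi^*P)(x)=\|P\varphi(x)\|^2,$$
the function underlying MUSIC (Schmidt, 1986). It is nonnegative and equals 1 on $X$.

Fix $z\in\mathcal X$, and suppose that $x_1$ is its nearest point in $X$. The set $\{z,x_2,\dots,x_s\}$ is $\Delta/2$-separated. Let $q$ be the vector given by (9) for $z$ in this set.

Choose a coordinate $l$ with $|z^{(l)}-x_1^{(l)}|\ge\|z-x_1\|/\sqrt d$. There is a vector $q'$ with $\|q'\|^2=2(d+1)$ and
$$q'^*\varphi_2(x)=e^{ix^{(l)}/R}-e^{ix_1^{(l)}/R}.$$
Then $q\otimes q'$ is orthogonal to $\varphi(X)$. Using $|e^{i\alpha}-1|\ge2|\alpha|/\pi$ for $|\alpha|\le2$, we get
$$1-\eta(z)\ge\frac{|(q\otimes q')^*\varphi(z)|^2}{\|q\otimes q'\|^2}\ge\frac{\beta^2\|z-x_1\|^2}{10R^2d^2}\ge n^{-1/40}\|z-x_1\|^2.$$

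*Localization.* We follow the standard Bregman argument (Burger and Osher, 2004). Let $r=\|\Phi\mu-\tilde y\|_F$. Optimality gives $\frac12r^2+\lambda|\mu|(\mathcal X)\le\frac12\varepsilon^2+\lambda$, so $|\mu|(\mathcal X)\le2$. Also
$$1-\int\eta\,d\mu=\langle P,\Phi(\mu_0-\mu)\rangle\le\sqrt s\,(r+\varepsilon).$$
Combining the two inequalities,
$$0\le\lambda\int(1-\eta)\,d|\mu|\le\lambda\Big(|\mu|(\mathcal X)-\int\eta\,d\mu\Big)\le2\varepsilon^2-\tfrac12(r-\varepsilon)^2.$$
Hence $\|\Phi(\mu-\mu_0)\|_F\le4\varepsilon$, and
$$\int\operatorname{dist}(x,X)^2d|\mu|\le2\sqrt s\,n^{1/40}\varepsilon\le n^{1/30}\varepsilon.$$

*Weights.* Take the vectors $q_j$ of (9) for $X$, and let $f_j=|q_j^*\varphi_1|^2$. The first coordinate of $\varphi_2$ is constant, so $f_j=\Phi^*A_j$ with $\|A_j\|_F\le(d+1)\beta^{-2}$. The function $f_j$ is $2\beta^{-2}\sqrt L$-Lipschitz, and $f_j(x_i)=\mathbf 1_{i=j}$. Therefore
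$$|\mu(\mathcal X_j)-a_j|\le4(d+1)\beta^{-2}\varepsilon+2\beta^{-2}\sqrt L\int\operatorname{dist}(x,X)\,d|\mu|.$$
By Cauchy–Schwarz, the last integral is at most $(2n^{1/30}\varepsilon)^{1/2}$. The right side is thus at most $n^{1/25}\sqrt\varepsilon$.

*Sampling error.* Every frequency of $\Phi$ has norm at most $2\sqrt L/5+2/R$, so $e^{\|\omega\|^2/2}\le n^{1/10}$. Under (6), we get $\|\tilde y-\Phi\mu_0\|_F\le n^{1/10}\delta\le n^{-1/5}$. ∎

### D.4 Proof of Theorem 3

Use Section D.1 with the parameter $M=L/10$. Then (H) holds and $\Delta\ge10^8\Delta_*$. Draw frequencies as in Proposition 10 and independent uniform signs $\epsilon_{jk}$, and define
$$\theta_j(t)=\frac1{m_0}\sum_{k=1}^{m_0}\epsilon_{jk}e^{i\langle\omega_k,t\rangle},\qquad1\le j\le\lceil20sdL\rceil.$$

Condition on (7). For any fixed $v\in\mathbb C^{m_0}$, we have $|\sum_k\epsilon_{jk}v_k|\ge\|v\|_\infty$ with probability at least $1/2$, as one sees by flipping the sign at a largest coordinate. By (8), each coordinate $j$ therefore separates the expected sketches of a fixed far pair by at least
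$$\frac{e^{-T-L/50}}{2m_0}\ge n^{-1/40},$$
with probability at least $1/2$, independently over $j$.

Take an internal net of the differences of far pairs, as in Proposition 10. The probability that some element of it is separated by no coordinate is at most $e^{12sdL}2^{-20sdL}\le0.01$. Outside this event, every far pair is separated by at least $n^{-1/40}-3s\sqrt L/n>2\delta$. The decoder of Section D.2 then succeeds under (6), so the total success probability is at least $0.88$. ∎

## References

- N. Alon (2003). Problems and results in extremal combinatorics I. *Discrete Math.* 273.
- M. Burger and S. Osher (2004). Convergence rates of convex variational regularization. *Inverse Problems* 20.
- I. Diakonikolas, D. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. arXiv:1611.03473.
- É. Gassiat and Z. Naulet (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.
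- R. Gribonval, G. Blanchard, N. Keriven and Y. Traonmilin (2020). Statistical learning guarantees for compressive clustering and compressive mixture modeling. arXiv:2004.08085.
- D. R. Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63.
- F. Narcowich and J. Ward (1992). Norm estimates for the inverses of a general class of scattered-data radial-function interpolation matrices. *J. Approx. Theory* 69.
- E. Nelson (1973). The free Markoff field. *J. Funct. Anal.* 12.
- C. Poon, N. Keriven and G. Peyré (2018). A dual certificates analysis of compressive off-the-grid recovery. arXiv:1802.08464, and the accompanying talk ("Mixture model learning").
- C. Poon, N. Keriven and G. Peyré (2019). Support localization and the Fisher metric for off-the-grid sparse regularization. arXiv:1810.03340.
- M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey and M. Zaheer (2022). A Fourier approach to mixture learning. arXiv:2210.02415.
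- O. Regev and A. Vijayaraghavan (2017). On learning mixtures of well-separated Gaussians. arXiv:1710.11592.
- G. Schechtman and A. Zvavitch (2001). Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$. *Math. Nachr.* 227.
- R. Schmidt (1986). Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.* 34.
- J. Vybíral (2020). A variant of Schur's product theorem and its applications. *Adv. Math.* 368.
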